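\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\cd}{\,|\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Markov Properties and Closure under Conditioning\\ Characterize Discrete Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete determinantal point processes (DPPs) share three features with Gaussian distributions: marginals correspond to submatrices of a kernel, zero blocks of the kernel give independence, and conditional distributions stay in the family. We ask which other families of binary distributions have these features. For real symmetric kernels we show, under analyticity and a nondegeneracy condition, that there are none. We then let the off-diagonal entries be vectors of any dimension, and require conditioning to act by a smooth local rule. Exactly five families arise: real symmetric, Hermitian, quaternionic and nonsymmetric DPPs, and real Pfaffian point processes. Neither a determinantal formula nor repulsion is assumed.
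\end{abstract}

\section{Introduction}

A discrete determinantal point process (DPP) on a finite set $V$ is a random vector $X\in\{0,1\}^V$ for which there is a symmetric matrix $H$ with
\[
\mathbb{P}(X_A=1_A)=\det(H_A),\qquad A\subseteq V .
\]
\citet{sr19} studied DPPs as graphical models and found that $H$ behaves much like a Gaussian covariance matrix. The marginal on $A$ has kernel $H_A$. The distribution is Markov to the bidirected graph of the nonzero entries of $H$. Conditioning on the value of a coordinate produces another DPP. They remarked that the only other binary models known to have such Gaussian features are the symmetric models of \citet{wmc09}, in which all means equal $1/2$.

The search for a binary counterpart of the Gaussian family is an old one. The quadratic exponential (Ising) model is closed under conditioning but not under marginalization, and the reverse is true of the dichotomized Gaussian; see \citet{cw94,cw02}. The saturated model is closed under both \citep{ddw13}, but has exponentially many parameters. It is natural to ask whether DPPs are one of many families with Gaussian features, or whether the features force the determinant.

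We show that they force it. We consider \emph{kernel models}: arbitrary smooth ways of attaching a binary distribution to a matrix, such that the diagonal gives the means, submatrices give marginals, and zero blocks give independence. This is an infinite-dimensional class of models. Our results are as follows.
\begin{enumerate}
\item Suppose that the kernels are real symmetric, the model is analytic, and a covariance can be small only if the corresponding entry is small. If the model is closed under conditioning, then all of its members are DPPs (Theorem \ref{thm:real}). Nothing is assumed about how the conditional kernel depends on the original one.
\item Suppose that the off-diagonal entries lie in an arbitrary finite-dimensional space, conditioning acts by a smooth local rule, and covariances do not vanish to infinite order. Then, after an entrywise change of parameters, the model is determinantal over one of the five algebras $\R$, $\mathbb{C}$, $\mathbb{H}$, $\R\oplus\R$ and $M_2(\R)$ (Theorem \ref{thm:five}). All five occur.
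\item Two familiar limitations of DPPs are therefore unavoidable in this setting. No such model is purely attractive, and every one has singular Fisher information at independence (Corollary \ref{cor:cons}).
\end{enumerate}
Both theorems are proved by attaching weakly coupled extra variables, which we call \emph{probes}. We show that each observation changes the conditional moments of the probes by a term of rank one. The total change cannot depend on the order of the observations, and this determines the distribution of the original variables exactly, however strongly these are coupled.

The earlier work known to us goes in the converse direction. For the closure and independence properties of DPPs, see \citet{kt12}, \citet{tad14} and \citet{sr19}; for conditioning in the Pfaffian case, see \citet{br05}. \citet{arai21} proposes a family given by nonsymmetric determinants as a binary analogue of the Gaussian. \citet{hs07} and \citet{oed11} describe the principal minors of symmetric matrices by polynomial equations, which is a condition on a single distribution and not on a family.

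Three ideas are borrowed. The conditional kernels of a DPP form a martingale \citep{blps01,bqs21}, and our Proposition \ref{prop:mart} can be read as a converse of this fact. Classifying local rules by their consistency under a change of order is the method of \citet{abs03} for discrete integrable equations. Finally, composition algebras appear here much as they do in the classification of \citet{jnw34}.

\section{Preliminaries}
We recall determinantal distributions over composition algebras and then define kernel models. We write $\kappa_S$ for the joint cumulant of $(X_i)_{i\in S}$, so that $\kappa_i$ is a mean and $\kappa_{ij}$ a covariance, and we abbreviate $\kappa_{\{0\}\cup S}$ to $\kappa_{0S}$.

\subsection{Determinantal and Pfaffian point processes}\label{sec:det}
Consider a finite-dimensional real associative unital algebra with a nondegenerate quadratic form $N(z)=\langle z,z\rangle$ such that $N(zz')=N(z)N(z')$. By Hurwitz's theorem \citep[Chapter 1]{sv00}, it is one of
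\begin{equation}\label{eq:five}
\R,\qquad \mathbb{C},\qquad \mathbb{H},\qquad \R\oplus\R,\qquad M_2(\R).
\end{equation}
The signatures of $N$ are $(1,0)$, $(2,0)$, $(4,0)$, $(1,1)$ and $(2,2)$. The conjugation $z^*=2\langle z,1\rangle-z$ reverses products and satisfies $zz^*=z^*z=N(z)$.

Let $\A$ be one of these algebras. It embeds in the complexified quaternions, so a Hermitian matrix $H=H^*$ over $\A$ has a Moore--Dyson determinant, which can be written as a Pfaffian \citep{dys70,kar14}. This determinant is real, multiplicative over diagonal blocks, and unchanged by relabeling and by $H\mapsto T^*HT$ for unitriangular $T$. We call a distribution \emph{$\A$-determinantal} with kernel $H$ if $\mathbb{P}(X_A=1_A)=\det(H_A)$ for all $A$. In that case $\kappa_{ij}=-N(H_{ij})$. In the order of \eqref{eq:five}, we obtain real symmetric DPPs, Hermitian DPPs, quaternionic DPPs, DPPs with real nonsymmetric kernels, and Pfaffian point processes with real kernels.

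\subsection{Kernel models}
Let $E$ be a finite-dimensional real vector space with a linear involution $k\mapsto k^*$. A \emph{kernel} on $V$ is an array $K$ with diagonal entries $p_i\in(0,1)$ and off-diagonal entries $k_{ij}=k_{ji}^*\in E$. No multiplication is given on $E$.

A \emph{kernel model} assigns to every nonempty finite set $V$ an open set $\Theta_V$ of kernels and a $C^\infty$ map $K\mapsto P_K$ from $\Theta_V$ to distributions on $\{0,1\}^V$. We require compatibility with relabeling, that $\Theta_{\{i\}}=(0,1)$, and the following.
\begin{itemize}
\item[(M)] If $K\in\Theta_V$ and $X\sim P_K$, then $\Ex X_i=p_i$. Also $K_A\in\Theta_A$ and $X_A\sim P_{K_A}$ for all nonempty $A\subseteq V$.
\item[(I)] If $K\in\Theta_A$ and $K'\in\Theta_B$, with $A$ and $B$ disjoint, then $K\oplus K'\in\Theta_{A\cup B}$ and $P_{K\oplus K'}=P_K\otimes P_{K'}$.
\end{itemize}
Given (M), the factorization in (I) is the connected set Markov property \citep{dr08} for the bidirected graph of the nonzero entries of $K$. We write $c_{pq}(k)$ for the covariance under the bivariate kernel with $p_1=p$, $p_2=q$ and $k_{12}=k$.

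By (I), $\kappa_S$ vanishes whenever $K_S$ is block diagonal. Expand $\kappa_S$ in the off-diagonal entries around a diagonal kernel, and view each monomial as a multigraph on $S$. Then \emph{only connected multigraphs occur}. In particular, $\kappa_S$ vanishes to order at least $|S|-1$.

Kernel models are plentiful. One may prescribe the cumulants of orders $2,3,\dots$ to be any smooth, relabeling-invariant functions that vanish on block diagonal kernels, and let $\Theta_V$ be the set on which all resulting cell probabilities are positive. The dichotomized Gaussian, with latent correlations $k_{ij}$, is also a kernel model.

\subsection{Closure under conditioning}
We use two notions of closure, of which the second is stronger.
\begin{itemize}
\item[(C)] For $K\in\Theta_V$ with $|V|\ge2$, $v\in V$ and $x\in\{0,1\}$, the distribution of $X_{V\setminus v}$ given $X_v=x$ equals $P_{K'}$ for some $K'\in\Theta_{V\setminus v}$.
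\item[(U)] In (C) one can take $K'=K^{v,x}$, where the \emph{update rule} $K\mapsto K^{v,x}$ is $C^\infty$, is compatible with relabeling, and satisfies
\[
(K^{v,x})_A=(K_{A\cup v})^{v,x},\qquad (K\oplus L)^{v,x}=K^{v,x}\oplus L .
\]
The last expression means $L$ if $v$ is the only vertex of $K$.
\end{itemize}
Under (C), all conditional means lie in $(0,1)$, so every $P_K$ is strictly positive.

When a variable with mean $p$ is observed to equal $x$, we put
\[
\tau_x=\frac{1}{p-1+x}.
\]
Notice that $\tau_0$ and $\tau_1$ are distinct and nonzero. For each $\A$, the strictly positive $\A$-determinantal distributions form a kernel model with $E=\A$. It satisfies (U), the rule being the Schur complement $H_{ij}\mapsto H_{ij}-\tau_xH_{iv}H_{vj}$.

\section{Conditioning and determinants}
This section contains the tools that are common to both theorems. We start with the effect of one observation on the cumulants.

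\begin{lemma}\label{lem:cum}
Let $0<\Ex X_0<1$ and $0\notin S\neq\emptyset$. The joint cumulant of $X_S$ given $X_0=x$ is
\begin{equation}\label{eq:cum}
\kappa_S+\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\;\tau_x^{|\pi|}\prod_{B\in\pi}\kappa_{0B},
\end{equation}
where $\pi$ runs over the partitions of $S$. In particular, the conditional means are $\kappa_i+\tau_x\kappa_{0i}$, and the conditional covariances are $\kappa_{ij}+\tau_x\kappa_{0ij}-\tau_x^2\kappa_{0i}\kappa_{0j}$.
\end{lemma}
\begin{proof}
For any $Z$ we have $\Ex(Z\cd X_0=x)=\Ex Z+\tau_x\Cov(X_0,Z)$. Take $Z=\exp(\sum_{i\in S}s_iX_i)$. Conditioning then adds $\log(1+\tau_x\Cov(X_0,Z)/\Ex Z)$ to the cumulant generating function. The coefficient of $\prod_{i\in B}s_i$ in $\Cov(X_0,Z)/\Ex Z$ is $\kappa_{0B}$, and expanding the logarithm gives \eqref{eq:cum}.
\end{proof}

The next lemma is where binary variables differ from Gaussian ones. It will rule out models in which the kernel entry acts as a covariance.

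\begin{lemma}\label{lem:star}
Fix $p\in(0,1)$ and real numbers $\alpha_1,\alpha_2,\dots$. Suppose that the sum over $\pi$ in \eqref{eq:cum}, with $\alpha_{|B|}$ in place of $\kappa_{0B}$, vanishes for both values of $x$ whenever $|S|\ge3$. Then $\alpha_1=0$.
\end{lemma}
\begin{proof}
Let $\alpha(s)=\sum_{n\ge1}\alpha_ns^n/n!$, a formal power series. The hypothesis says that $f_x=\log(1+\tau_x\alpha)$ is a polynomial of degree at most two. Since $p\tau_1+(1-p)\tau_0=0$, we have $pe^{f_1}+(1-p)e^{f_0}=1$. If $\alpha_1\ne0$, then $f_1$, $f_0$ and $0$ are distinct polynomials without constant term. Their exponentials are then linearly independent, a contradiction.
\end{proof}

We now give a criterion for a distribution to be determinantal. A \emph{history} $h$ is a sequence of observations $(i,x_i)$ of distinct variables. For $j$ not observed in $h$, let $p_j^h$ be the conditional mean of $X_j$. For a real-linear map $v:W\to\A$, define $[v](a,a')=v(a)v(a')^*$.

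\begin{prop}\label{prop:mart}
Let $P$ be a strictly positive distribution on $\{0,1\}^V$, and let $W$ be a real vector space. Suppose that for every history $h$ and every unobserved $j$ we have a real-linear map $v_j^h:W\to\A$. Define
\[
M_\emptyset=0,\qquad M_{h,(j,x)}=M_h+\frac{[v_j^h]}{p_j^h-1+x}.
\]
Assume that $(v_j^\emptyset)_{j\in V}$ maps $W$ onto $\A^V$, and that $M_h$ does not depend on the order of the observations in $h$. Then $P$ is $\A$-determinantal, with a kernel $H$ such that
\begin{equation}\label{eq:MH}
M_h(a,a')=\sum_{i,j\in C}v_i^\emptyset(a)\,\big((H_C)^{-1}\big)_{ij}\,v_j^\emptyset(a')^*
\end{equation}
whenever $h$ records the event $X_C=1_C$.
\end{prop}
\begin{proof}
Suppose that the maps $v_j^h$, for $j$ unobserved, are jointly surjective. We claim that for any two unobserved variables, say $1$ and $2$,
\begin{equation}\label{eq:lin}
v_2^{h,(1,x_1)}=v_1^h\gamma+v_2^h\lambda\qquad\text{for some }\gamma,\lambda\in\A\text{ with }N(\lambda)=1 .
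\end{equation}
Write $v_i=v_i^h$, $v=v_2^{h,(1,x_1)}$ and $u=v_1^{h,(2,x_2)}$. Let $c$ be the covariance of $X_1$ and $X_2$ given $h$, and put $t_i=p_i^h-1+x_i$ and $t=t_1t_2+c$. By Lemma \ref{lem:cum}, $p_2^{h,(1,x_1)}-1+x_2=t/t_1$, so $t\neq0$. Comparing the two orders of observation gives
\begin{equation}\label{eq:swap}
t_2[u]=t_1[v]+\frac{t}{t_1}[v_1]-\frac{t}{t_2}[v_2].
\end{equation}
Fix the second argument $a'$ so that $(v_1(a'),v_2(a'))$ is $(1,0)$ or $(0,1)$. This shows that $v_1\A+v_2\A\subseteq u\A+v\A$. The first space has real dimension $2\dim\A$, so the two are equal. Hence $v=v_1\gamma+v_2\lambda$, and $u$ has a similar expression.

Each side of \eqref{eq:swap} can now be written uniquely as $\sum_{i,j}v_i(a)Z_{ij}v_j(a')^*$. The left side shows that $Z_{11}Z_{22}=N(Z_{12})$. On the right side this reads
\[
\big(t_1N(\gamma)+t/t_1\big)\big(t_1N(\lambda)-t/t_2\big)=t_1^2N(\gamma)N(\lambda),
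\]
which simplifies to $t_1t_2N(\lambda)-t_1^2N(\gamma)=t_1t_2+c$. Here only $t_2$ depends on $x_2$. Using both values of $x_2$ gives $N(\lambda)=1$, and \eqref{eq:lin} is proved.

Since $\lambda$ is invertible, joint surjectivity passes to the extended history. By induction, each $v_j^h$ is a right linear combination of $v_j^\emptyset$ and of the $v_i^\emptyset$ with $i$ observed in $h$, and the coefficient of $v_j^\emptyset$ has norm one. As $[v\lambda]=[v]$ when $N(\lambda)=1$, we may take this coefficient to be $1$.

It follows that the form $M_h$ for the event $X_C=1_C$ has a unique Hermitian coefficient matrix $R_C$, indexed by $C$. For any $j\in C$, put $B=C\setminus j$ and $s=P(X_j=1\cd X_B=1_B)$, and observe $j$ last. There is a column $y$ such that
\[
R_C=\begin{pmatrix}I&y\\0&1\end{pmatrix}\begin{pmatrix}R_B&0\\0&1/s\end{pmatrix}\begin{pmatrix}I&0\\y^*&1\end{pmatrix}.
\]
By induction $R_C$ is invertible, with
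\[
R_C^{-1}=\begin{pmatrix}I&0\\-y^*&1\end{pmatrix}\begin{pmatrix}R_B^{-1}&0\\0&s\end{pmatrix}\begin{pmatrix}I&-y\\0&1\end{pmatrix}.
\]
Thus the restriction of $R_C^{-1}$ to $B$ is $R_B^{-1}$, and $\det R_C^{-1}=s\det R_B^{-1}$. So $H=R_V^{-1}$ satisfies $H_C=R_C^{-1}$ and $\det H_C=P(X_C=1_C)$ for every $C$.
\end{proof}

\section{DPPs and kernel models}
We apply Proposition \ref{prop:mart} first to real symmetric kernels, assuming only (C), and then to general kernels under (U).

\subsection{Real symmetric kernels}
Here $E=\R$ and $k^*=k$. In a DPP, two variables are uncorrelated only if their kernel entry vanishes. We assume the following uniform version of this property.
\begin{itemize}
\item[(P)] If $(p_n,q_n,k_n)$ are bivariate kernels of the model, $(p_n,q_n)$ converges in $(0,1)^2$, and $c_{p_nq_n}(k_n)\to0$, then $k_n\to0$.
\end{itemize}

\begin{theorem}\label{thm:real}
Consider a kernel model with real symmetric kernels in which each $\Theta_V$ is connected, $K\mapsto P_K$ is real analytic, and {\rm(P)} holds. If the model satisfies {\rm(C)}, then every $P_K$ is a DPP with a real symmetric kernel.
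\end{theorem}
\begin{proof}
By (P), $c_{pq}(k)\ne0$ for $k\neq0$. By connectedness of $(0,1)^2$, the sign $\sigma$ of $c_{pq}(k)$ for small $k>0$ does not depend on $(p,q)$. Write
\[
c_{pq}(k)=\nu(p,q)k^m+O(k^{m+1}),\qquad \nu\not\equiv0 .
\]
Then $m\ge1$, $\nu$ is analytic, and $\sigma\nu\ge0$.

We say that a statement holds for \emph{small} kernels if it holds in a neighborhood of every diagonal kernel with $\nu(p_i,p_j)\ne0$ for all $i\ne j$. By (P), as $K$ tends to such a diagonal kernel, all kernels representing its conditional distributions tend to the corresponding restrictions of the limit. Statements about small kernels can therefore be applied to them. Moreover, each bivariate conditional distribution then has at most two representing kernels, since $c_{pq}$ is strictly monotone on either side of $0$ near $0$.

\emph{Step 1: probes.} Given $K\in\Theta_V$, add a vertex $0$ with mean $p_0$ and entries $k_{0i}=a_i$. By (I), this is possible for $a\in\R^V$ near zero. Put $\theta=K\oplus p_0$. An analytic function of the extended kernel has an expansion in $a$, with coefficients analytic in $\theta$. Its \emph{order} is the least degree whose coefficients do not all vanish identically.

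For an event $\omega=\{X_C=x_C\}$ and $j\in V\setminus C$, let $u_j^\omega=\Cov(X_0,X_j\cd\omega)$. Lemma \ref{lem:cum} gives, for unobserved vertices $1$ and $2$,
\begin{align}
\Ex(X_0\cd\omega,x_1)&=\Ex(X_0\cd\omega)+\tau u_1^\omega,\label{eq:mean}\\
u_2^{\omega,x_1}&=u_2^\omega+\tau\kappa_{012}^\omega-\tau^2\kappa_{12}^\omega u_1^\omega,\label{eq:cov}
\end{align}
where $\tau=1/(p_1^\omega-1+x_1)$. Neither $\tau$ nor $\kappa^\omega_{12}$ depends on $a$. Let $d$ be the least order of $u_j^\omega$ over all $V$, $\omega$ and $j$, so that $1\le d\le m$. Let $U_j^\omega$ be the part of $u_j^\omega$ of degree $d$. For $V=\{1,2\}$ with kernel $L$, let $\ell$ be the minimum of $m$ and the order of $\kappa_{012}$, and let $\psi_L$ be the part of $\kappa_{012}$ of degree $\ell$. We suppress its dependence on $p_0$.

Fix a small $\theta$, an event $\omega$ and $a\in\R^V$, and give the probe the entries $\epsilon a$. Choose for each $\epsilon$ a kernel that represents the conditional distribution given $\omega$. Along some sequence $\epsilon\downarrow0$, its probe entries are $\epsilon^{d/m}(y_j+o(1))$, for real numbers $y_j$ with
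\begin{equation}\label{eq:root}
\nu_jy_j^m=U_j^\omega(a),\qquad \nu_j=\nu(p_0,p_j^\omega).
\end{equation}
We may also assume that its $\{1,2\}$ block is a fixed kernel $L$, one of at most two. Along this sequence,
\begin{equation}\label{eq:third}
\kappa_{012}^\omega=\epsilon^{d\ell/m}\big(\psi_L(y_1,y_2)+o(1)\big).
\end{equation}

We will use the fact that a property of almost every $(L,p_0)$ holds, for almost every $\theta$, at all the kernels $L$ arising here. Indeed, the analytic map $\theta\mapsto(p_0,p_1^\omega,p_2^\omega,\kappa_{12}^\omega)$ has full rank at some point where $\{1,2\}$ is a direct summand. It thus has full rank almost everywhere, and preimages of null sets are null. Also, a null set of pairs $(L,p_0)$ gives a null set of means and covariances.

\emph{Step 2: $d=\ell=m$.} Suppose that $\ell<m$, so that $\psi_L\neq0$ almost everywhere. Take a set $V_1$ with an event $\omega_1$ and a vertex $1$ attaining the order $d$. Take a disjoint copy $V_2,\omega_2,2$, and let $V=V_1\cup V_2$ and $\omega=\omega_1\cap\omega_2$. At a suitable direct sum, setting $a_{V_2}=0$ annihilates $U_2^\omega$ but not $U_1^\omega$, and vice versa. Hence these two forms are linearly independent for almost every $\theta$, and $|U_1^\omega/U_2^\omega|$ takes infinitely many values. Each $\psi_L$ vanishes in only finitely many directions. By \eqref{eq:root} we can choose a small $\theta$ and an $a$ for which $\psi_L(y_1,y_2)\ne0$, whatever the choice of $L$ and of the signs of $y_1,y_2$. Then \eqref{eq:third} contradicts \eqref{eq:cov}, which gives $\kappa^\omega_{012}=O(\epsilon^d)$.

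So $\ell=m$, and \eqref{eq:cov} and \eqref{eq:third} yield
\begin{equation}\label{eq:rec}
U_2^{\omega,x_1}(a)=Q_{L,x_1}(y_1,y_2):=\nu_2y_2^m+\tau\psi_L(y_1,y_2)-\tau^2\kappa_{12}^\omega\nu_1y_1^m .
\end{equation}
If $d<m$, then $U_j^\omega=0$ when nothing is observed. Induction with \eqref{eq:root} and \eqref{eq:rec} then makes every $U_j^\omega$ vanish for small $\theta$, and hence identically. This contradicts the definition of $d$, so $d=m$. When nothing is observed, \eqref{eq:rec} holds with $L=K_{\{1,2\}}$ and $y=a$.

Write $\psi_L=\sum_j\beta_jy_1^jy_2^{m-j}$. Let $g$ be the greatest common divisor of $m$ and of all $j$ with $\beta_j\not\equiv0$, and let $\rho=m/g$. We will show that $\rho=2$. In \eqref{eq:rec} there are only finitely many choices of $L$ and of signs, so one choice serves for a set of $a$ of positive measure. A polynomial identity obtained on that set holds for all $a$.

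\emph{Step 3: $\rho\ne1$.} If $\rho=1$, then \eqref{eq:rec} expresses $U_2^{\omega,x_1}$ as a linear combination of $U_1^\omega$ and $U_2^\omega$. By induction, every $U_j^\omega$ is a linear combination of the powers $a_i^m$. This holds for small $\theta$, and hence for all $\theta$. By \eqref{eq:mean}, $\Ex(X_0\cd X_V)-p_0$ equals such a combination plus terms of degree greater than $m$. The same is true of $\kappa_{0V}$, which is the covariance of $X_0$ with a function of $X_V$ that does not depend on $a$.

Any vertex can play the role of the probe. Therefore, in every monomial of $\kappa_S$ with $|S|\ge2$, each vertex has degree at least $m$, with equality only if it has a single neighbor. For $|S|\ge3$ the multigraph is connected and so has a vertex with two neighbors. The monomial thus has total degree greater than $m|S|/2$.

Consider the star with center $0$ and leaf set $S$, that is, $k_{0i}=\epsilon$ and $k_{ij}=0$ for $i,j\in S$. Take means for which all $\nu(p_i,p_j)$, $i\ne j$, are nonzero. Then $\kappa_{0B}=\alpha_B\epsilon^{m|B|}+o(\epsilon^{m|B|})$, where $\alpha_B$ is continuous in the means. Given $X_0=x$, the leaves have covariances $O(\epsilon^{2m})$ by Lemma \ref{lem:cum}. A representing kernel thus has off-diagonal entries $O(\epsilon^2)$, and for $|S|\geq3$ the conditional cumulant of $X_S$ is $o(\epsilon^{m|S|})$. So the sum in \eqref{eq:cum} vanishes with $\alpha_B$ in place of $\kappa_{0B}$. By continuity this holds for all means. Give all leaves a common mean $q$ with $\nu(p_0,q)\ne0$. Then $\alpha_B$ depends only on $|B|$ and $\alpha_1=\nu(p_0,q)$, contrary to Lemma \ref{lem:star}.

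\emph{Step 4: $Q_{L,x}$ is a perfect power.} Take $V=\{1,2,3\}$, $\omega=\{X_3=x\}$ and $a_3=1$. For $i=1,2$ and small $\theta$, $U_i^\omega$ is a polynomial in $a_i^g$ alone. Its degree in $a_i$ is $m$, since at a diagonal $\theta$ the coefficient of $a_i^m$ is $\nu(p_0,p_i)$. On an interval where $U_i^\omega\ne0$, the real solutions $y_i$ of \eqref{eq:root} are nonconstant analytic functions of $a_i$. By \eqref{eq:rec}, for some choice of these solutions and of $L$, the function
\[
\sum_j\beta_j(L)\,y_1(a_1)^j\,y_2(a_2)^{m-j}
\]
agrees with a polynomial in $(a_1,a_2)$ on a set of positive measure, and hence on the whole rectangle. Evaluate it at $m+1$ points $a_2$ with distinct values of $y_2$, and invert the Vandermonde matrix. This shows that each $\beta_j(L)y_1^j$ is a polynomial in $a_1$.

For almost every $\theta$, we have $\beta_j(L)\neq0$ whenever $\beta_j\not\equiv0$. As $y_1^m$ is also a polynomial, $f=y_1^g$ is a rational function. Since $f^\rho=U_1^\omega/\nu_1$, it is a polynomial of degree $g$. If $\zeta^g=1$, then $f(\zeta a_1)$ and $f(a_1)$ have the same $\rho$th power and the same leading coefficient, so they are equal. Therefore $f=\lambda a_1^g+\gamma$.

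Recall that $U_1^\omega=Q_{K_{\{3,1\}},x}(a_3,a_1)$. We have thus shown, for almost every small $L\oplus p_0$, that $Q_{L,x}(y_1,y_2)$ is a multiple of the $\rho$th power of a real linear form in $(y_1^g,y_2^g)$. This condition is closed, so it holds for all small $L\oplus p_0$.

\emph{Step 5: small kernels give DPPs.} Put $b_i=a_i^g$. Since $\rho\ge2$, the form $\psi_L$ contains a mixed monomial for almost every $(L,p_0)$. So do $U_2^{x_1}$ and $U_1^{x_2}$. Compute $\Ex(X_0\cd x_1,x_2)$ from \eqref{eq:mean} in both orders. This expresses $b_1^\rho$ as a linear combination of $b_2^\rho$, $U_2^{x_1}$ and $U_1^{x_2}$. These are multiples of $\rho$th powers of linear forms, none of them proportional to $b_1$. For $\rho\ge3$, the $\rho$th powers of up to four pairwise nonproportional linear forms are linearly independent. Hence $\rho=2$.

Now fix any $V$ and a small $\theta$. We claim that $U_j^\omega=\sigma\,v_j^\omega(b)^2$ for real linear forms $v_j^\omega$. When nothing is observed, we take $v_j=|\nu_j|^{1/2}b_j$. If the claim holds for $\omega$, then $y_i^g=\pm|\nu_i|^{-1/2}v_i^\omega(b)$ by \eqref{eq:root}. By \eqref{eq:rec} and Step 4, $U_2^{\omega,x_1}$ is then a multiple of the square of a linear form in $b$. Its sign is $\sigma$ by \eqref{eq:root}, because $m$ is even. This proves the claim.

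Apply Proposition \ref{prop:mart} with $\A=\R$ and $W=\R^V$. By \eqref{eq:mean}, $\sigma M_h(b,b)$ is the part of $\Ex(X_0\cd h)$ of degree $m$ in $a$. So the symmetric form $M_h$ does not depend on the order of $h$, and $P_K$ is a real symmetric DPP. This holds on a nonempty open subset of every $\Theta_V$.

\emph{Step 6: continuation.} A real symmetric DPP has $\kappa_{ij}=-H_{ij}^2$ and $\kappa_{ijl}=2H_{ij}H_{il}H_{jl}$. Hence $\kappa_{012}^2=-4\kappa_{01}\kappa_{02}\kappa_{12}$ on an open set, and so throughout the model. Attach to any bivariate kernel a probe with two small positive entries. Then $\kappa_{01}$ and $\kappa_{02}$ both have sign $\sigma$, so $\kappa_{12}\le0$. Thus $\kappa_{12}<0$ whenever $k_{12}\ne0$.

For $K\in\Theta_V$ without zero entries, fix a vertex $1$ and define a matrix $G$ by
\[
G_{ii}=p_i,\qquad G_{1j}=1,\qquad G_{j1}=-\kappa_{1j},\qquad G_{ij}=-\frac{\kappa_{1ij}}{2\kappa_{1j}},
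\]
where $1,i,j$ are distinct in the last three expressions. If $P_K$ has a symmetric DPP kernel $H$, then $G=DHD^{-1}$ for the diagonal matrix with $D_1=1$ and $D_j=H_{1j}$. So $P_K(X_A=1_A)=\det G_A$ on an open set. After clearing denominators this identity is analytic on $\Theta_V$, so it holds for all $K$ without zero entries. For such $K$, put $D_1=1$ and $D_j=(-\kappa_{1j})^{1/2}$. Then $D^{-1}GD$ is real symmetric, and $P_K$ is a DPP. The remaining kernels are limits of these, and the set $\{0\preceq H\preceq I\}$ of symmetric DPP kernels is compact.
\end{proof}

The DPP kernel need not be $K$ itself. For instance, $H_{ij}=k_{ij}^3$ defines a model to which the theorem applies, with $m=6$ and $g=3$. The next two examples concern the hypotheses.

\begin{example}
Both values of $x$ are needed in {\rm(C)}. Let $X$ be the coordinatewise product of two independent DPPs with kernel $0\prec H\prec I$, where $H_{ii}=\sqrt{p_i}$ and $H_{ij}=k_{ij}$. Then $\mathbb{P}(X_A=1_A)=\det(H_A)^2$. This model is closed under conditioning on ones and satisfies all the other hypotheses. If $k_{12}=0$, then $\kappa_{12}=0$ and $\kappa_{012}=2\sqrt{p_1p_2}\,k_{01}^2k_{02}^2$. So its members are in general not symmetric DPPs.
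\end{example}

\begin{example}
Property {\rm(I)} is needed. The strictly positive mass functions that are polynomials of degree at most two in $x$ are closed under marginalization and conditioning. They are parametrized by their means and by their covariances $k_{ij}$, which take both signs.
\end{example}

\subsection{Kernels with vector entries}
Now let $E$ be arbitrary. Throughout this subsection we assume (U) and the following.
\begin{itemize}
\item[(N)] For all $p,q\in(0,1)$, the Taylor series of $c_{pq}(k)$ at $k=0$ is not zero.
\end{itemize}
Consider vertices $1,0,2$ with means $p,r,q$, and put $a=k_{10}$, $b=k_{02}$ and $w=k_{12}$. After observing $X_0=x$, the $(1,2)$ entry becomes a smooth function $F_x(a,b,w)$, which also depends on the three means. By (U), $F_x(0,0,w)=w$ and $F_x(a,0,0)=F_x(0,b,0)=0$. So every Taylor term of $F_x$ other than $w$ involves at least two of $a,b,w$. Let $B_x(a,b)$ be the term of degree $(1,1,0)$ in $(a,b,w)$. By Lemma \ref{lem:cum},
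\begin{equation}\label{eq:basic}
c_{p'q'}\big(F_x(a,b,w)\big)=c_{pq}(w)+\tau_x\kappa_{012}-\tau_x^2c_{pr}(a)c_{rq}(b),
\end{equation}
where $p'=p+\tau_xc_{pr}(a)$ and $q'=q+\tau_xc_{rq}(b)$. We will compare Taylor terms in \eqref{eq:basic}, using the fact that $\kappa_{012}$ does not depend on $x$.

\begin{lemma}\label{lem:two}
For all $p,q$ there is a nonzero quadratic form $N_{pq}$ on $E$ such that $c_{pq}(k)=-N_{pq}(k)+O(|k|^3)$.
\end{lemma}
\begin{proof}
Take a star whose center $0$ has mean $p$, whose leaves have mean $q$, and whose entries are $k_{0i}=\epsilon k$. Then $\kappa_{0B}=\alpha_{|B|}\epsilon^{|B|}+o(\epsilon^{|B|})$. After observing $X_0$, the entries between leaves are $O(\epsilon^2)$. The conditional cumulant of a set $S$ of leaves is therefore $O(\epsilon^{2|S|-2})$, which is $o(\epsilon^{|S|})$ for $|S|\geq3$. Lemma \ref{lem:star} gives $\alpha_1=0$. So no $c_{pq}$ has a linear term.

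Suppose that the leading term of $c_{pp}$ has degree $m\ge3$, and write it as $\Gamma(k,\dots,k)$ with $\Gamma$ symmetric and multilinear. Take all three means equal to $p$ in \eqref{eq:basic}. For $j\in\{1,2,m\}$, the term of degree $(j,j,m-j)$ on the left is
\[
\binom mj\,\Gamma(\underbrace{B_x,\dots,B_x}_{j},w,\dots,w).
\]
To see this, note that the shifts of the means have degree at least $m$ in $a$ or in $b$, and are multiplied by at least two factors $F_x$, so they do not contribute. Any other term is a product of at least $m$ terms of $F_x$. At least $j$ of these are free of $w$, and each of those contains both $a$ and $b$.

The case $j=1$ shows that $\Gamma(B_x/\tau_x,\cdot,\dots,\cdot)$ does not depend on $x$. Inside $\Gamma$ we may thus replace $B_x$ by $\tau_xB$, where $B=B_1/\tau_1$. The case $j=2$ shows that $\tau_x\Gamma(B,B,w,\dots,w)$ does not depend on $x$, so it is zero for all $w$. In particular, $\Gamma(B,\dots,B)=0$. The case $j=m$ now says that $\tau_x\Gamma(a,\dots,a)\Gamma(b,\dots,b)$ does not depend on $x$, which is false. Hence $N_{pp}\ne0$.

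Finally, suppose that the leading term of $c_{pq}$ has degree $m\ge3$. Take $r=p$ in \eqref{eq:basic}, and consider the terms of degree $(2,m,0)$. There are none on the left. Indeed, at $w=0$ the terms of $c_{pq}(F_x)$ have degree at least $m$ in $a$, those containing $p'-p$ have degree at least $4$ in $a$, and those containing $q'-q$ have degree at least $m+2$ in $b$. On the right, the coefficient of $\tau_x^2$ in this degree is nonzero, so that side cannot vanish for both $x$.
\end{proof}

Let $E_{pq}$ be the quotient of $E$ by the radical of $N_{pq}$. We write $N$ and $\langle\cdot,\cdot\rangle$ for the induced nondegenerate forms on all these spaces. By relabeling, $*$ is an isometry from $E_{pq}$ to $E_{qp}$. We next show that the update rule defines a multiplication of kernel entries.

\begin{lemma}\label{lem:prod}
There are bilinear products $E_{pr}\times E_{rq}\to E_{pq}$ such that $B_x(a,b)=-\tau_x\,ab$ in $E_{pq}$. They are associative, and
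\begin{equation}\label{eq:comp}
(ab)^*=b^*a^*,\qquad N(ab)=N(a)N(b),\qquad a^*(ab)=N(a)b,\qquad (ab)b^*=N(b)a .
\end{equation}
\end{lemma}
\begin{proof}
Let $T(a,b,w)$ be the trilinear term of $\kappa_{012}$. In degree $(1,1,1)$, equation \eqref{eq:basic} reads $-2\langle B_x(a,b),w\rangle=\tau_xT(a,b,w)$. Thus $ab:=-B_x(a,b)/\tau_x\in E_{pq}$ does not depend on $x$, and $T=2\langle ab,w\rangle$. We can compute the same $T$ by conditioning on vertex $1$ or on vertex $2$, which gives
\begin{equation}\label{eq:adj}
\langle ab,w\rangle=\langle b,a^*w\rangle=\langle a,wb^*\rangle .
\end{equation}
In particular, $ab$ depends only on the classes of $a$ and $b$. Exchanging vertices $1$ and $2$ gives $(ab)^*=b^*a^*$.

In degree $(2,2,0)$, equation \eqref{eq:basic} says that $\tau_x\{N(a)N(b)-N(ab)\}$ does not depend on $x$. Hence $N(ab)=N(a)N(b)$. Polarizing in $b$ or in $a$ and using \eqref{eq:adj} gives the last two identities in \eqref{eq:comp}. We also record that, by \eqref{eq:basic}, $\kappa_{012}$ has no term of degree $(1,1,0)$.

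For associativity, take four vertices with $k_{01}=a$, $k_{12}=b$, $k_{23}=z$, $k_{03}=w$ and $k_{02}=k_{13}=0$. Condition on $X_0=x$, and extract from \eqref{eq:cum}, with $S=\{1,2,3\}$, the part that is linear in each of $a,b,z,w$. A partition with more than one block contributes a factor $\kappa_{0i}$, which is at least quadratic in a single entry. So only $\tau_x\kappa_{0123}$ contributes.

The same quantity is $\kappa_{123}$ evaluated at the updated kernel. The shifts of the means are at least quadratic in a single entry and again do not contribute. Every term of the new $(1,2)$ entry contains $b$, every term of the new $(2,3)$ entry contains $z$, and every term of the new $(1,3)$ entry contains both $a$ and $w$. Since $\kappa_{123}$ has no term bilinear in $k_{12}$ and $k_{23}$ alone, only its trilinear term contributes, and it gives $2\langle bz,-\tau_xa^*w\rangle$. The multilinear part of $\kappa_{0123}$ is therefore
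\[
-2\langle bz,a^*w\rangle=-2\langle a(bz),w\rangle .
\]
Conditioning on $X_1$ instead gives $-2\langle wz^*,ab\rangle=-2\langle(ab)z,w\rangle$. As $w$ is arbitrary, $a(bz)=(ab)z$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $o=1/2$. Then $\A=E_{oo}$ is one of the algebras \eqref{eq:five}, and $*$ is its conjugation. Every $E_{pq}$ has the dimension of $\A$. There are linear bijections $\iota_p:E_{op}\to\A$ with $\iota_p(a)\iota_p(a')^*=aa'^*$.
\end{lemma}
\begin{proof}
Take $a\in\A$ with $N(a)\neq0$. By Lemma \ref{lem:prod}, $a^*a/N(a)$ is a left unit and $aa^*/N(a)$ is a right unit. So $\A$ has a unit $1=1^*$, and $zz^*=N(z)1$ for all $z\in\A$. Polarizing gives $z+z^*=2\langle z,1\rangle1$. Hurwitz's theorem now yields the first claim. By \eqref{eq:comp}, multiplication by an element of nonzero norm is bijective, and this gives the second.

For the third, we find $e\in E_{op}$ with $N(e)=1$. The bijection just mentioned shows that the form on $E_{op}$ is equivalent to a nonzero multiple of the form on $\A$. If the latter is indefinite, then $e$ exists. Otherwise every $N_{op}$ is a nonzero semidefinite form on $E$. It depends continuously on $p$ and is positive semidefinite at $p=o$. Hence it is positive semidefinite for all $p$, and again $e$ exists. Put $\iota_p(a)=ae^*$. Then $\iota_p(a)\iota_p(a')^*=((ae^*)e)a'^*=aa'^*$.
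\end{proof}

So far we have only obtained information near diagonal kernels. Two probes turn it into an exact statement about all kernels.

\begin{theorem}\label{thm:five}
Consider a kernel model satisfying {\rm(U)} and {\rm(N)}. There are an algebra $\A$ from \eqref{eq:five} and smooth $\A$-valued functions $k\mapsto\Xi_{pq}(k)$ such that every $P_K$ is $\A$-determinantal, with kernel
\[
H_{ii}=p_i,\qquad H_{ij}=\Xi_{p_ip_j}(k_{ij}).
\]
Moreover, $\Xi_{pq}(0)=0$, and the derivative of $\Xi_{pq}$ at $0$ is onto $\A$. Consequently, for any given means, the model contains all $\A$-determinantal distributions whose kernels have sufficiently small off-diagonal entries.
\end{theorem}
\begin{proof}
Fix $K\in\Theta_V$, and take $a,a'\in W=E^V$ and $w\in E$. Add two probes $0$ and $0'$, each with mean $o$, and set
\[
k_{0j}=\epsilon a_j,\qquad k_{0'j}=\epsilon a'_j,\qquad k_{00'}=\epsilon^2w .
\]
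By (I), this kernel belongs to the model for small $\epsilon$. Apply the update rule along a history $h$ in $V$. We claim that the resulting kernel has the following form.
\begin{itemize}
\item The block indexed by the unobserved vertices of $V$ does not depend on the probes.
\item The means of the probes are $o+O(\epsilon^2)$.
\item The entries joining the probes to $j$ are $\epsilon\phi_j^h(a)+O(\epsilon^2)$ and $\epsilon\phi_j^h(a')+O(\epsilon^2)$, for one linear map $\phi_j^h:W\to E$.
\item The entry joining the two probes is $\epsilon^2w_h+O(\epsilon^3)$.
\end{itemize}
We argue by induction on the length of $h$. The first item follows from (U), and the second from Lemmas \ref{lem:cum} and \ref{lem:two}. For the third, when $i$ is observed the new $(0,j)$ entry is $F_x(k_{0i},k_{ij},k_{0j})$. This function is smooth and vanishes at $k_{0i}=k_{0j}=0$, whatever the means, and the same function applies to the other probe. The fourth item follows from the expansion of $F_x$, which gives
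\[
w_{h,(i,x)}=w_h+B_x\big(\phi_i^h(a),\phi_i^h(a')^*\big).
\]

Let $v_j^h(a)$ be the image of the class of $\phi_j^h(a)$ under $\iota_p$, with $p=p_j^h$. Define $M_h$ as in Proposition \ref{prop:mart}. By Lemmas \ref{lem:prod} and \ref{lem:alg}, $w_h=w-M_h(a,a')$ in $\A$. Therefore
\begin{equation}\label{eq:probe}
\Cov(X_0,X_{0'}\cd h)=-\epsilon^4N\big(w-M_h(a,a')\big)+O(\epsilon^5).
\end{equation}
The left side does not depend on the order of $h$. Since $w$ is arbitrary and $N$ is nondegenerate, neither does $M_h$. The maps $v_j^\emptyset(a)=\iota_{p_j}(a_j)$ are jointly surjective, so $P_K$ is $\A$-determinantal by Proposition \ref{prop:mart}.

Now let $h$ record $X_i=X_j=1$. By \eqref{eq:probe} and (M), $M_h$ depends on $K$ only through $K_{\{i,j\}}$, and it depends smoothly on $k_{ij}$. By \eqref{eq:MH} the same is true of $H_{ij}$, and this defines $\Xi$. If $k_{ij}=0$, then observing $i$ changes neither $p_j$ nor $\phi_j$, so $H_{ij}=0$. Finally, $c_{pq}=-N\circ\Xi_{pq}$, so $N_{pq}$ is the composition of $N$ with the derivative of $\Xi_{pq}$ at $0$. As $N_{pq}$ has rank $\dim\A$, this derivative is onto. The last assertion follows from the implicit function theorem, applied to each entry.
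\end{proof}

Each of the five determinantal models satisfies (U) and (N), so the list cannot be shortened. The algebra can be read off from a single bivariate margin, since the five signatures in Section \ref{sec:det} are distinct.

\begin{coro}\label{cor:cons}
In a kernel model satisfying {\rm(U)} and {\rm(N)}, the following hold.
\begin{enumerate}
\item Negative covariances occur for every pair of means. Positive covariances occur if and only if $\A$ is $\R\oplus\R$ or $M_2(\R)$.
\item For fixed means, $P_K$ depends on each entry $k_{ij}$ through at most four real numbers, whatever the dimension of $E$.
\item At every diagonal kernel, the Fisher information for the off-diagonal entries is zero.
\end{enumerate}
\end{coro}
\begin{proof}
The first two claims follow from Theorem \ref{thm:five} and the identity $\kappa_{ij}=-N(H_{ij})$. For the third, no cumulant has a linear term in the off-diagonal entries. This follows from Lemma \ref{lem:two} for $|S|=2$, and from connectedness of the monomials for $|S|\ge3$.
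\end{proof}

For symmetric DPPs, the degeneracy of the Fisher information at block diagonal kernels was studied by \citet{bmru17}. The corollary shows that at independence it is shared by every model with these closure properties.

\section{Summary}
The resemblance between DPPs and Gaussian graphical models characterizes DPPs. Subject to regularity conditions, a binary model that has one real parameter per pair, is Markov to the bidirected graph of these parameters, and is closed under marginalization and conditioning consists of DPPs. With several parameters per pair and a smooth update rule, the only further possibilities are the Hermitian, quaternionic, nonsymmetric and Pfaffian processes. In particular, to allow positive correlations one must pass to one of the last two.

We do not know whether Theorem \ref{thm:five} has a version that assumes only (C), as Theorem \ref{thm:real} does. Our definition also allows only one parameter per vertex. It would be interesting to remove this restriction and to treat variables with more than two levels. For general state spaces the answer must include the Gaussian family itself, for which the obstruction in Lemma \ref{lem:star} is absent.

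\end{document}
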